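# A SHORT CONVERGENCE PROOF FOR THE HYBRID PROXIMAL DECOMPOSITION METHOD VIA A FIXED PROXIMAL RESIDUAL

Claude

*Autonomous unpublished manuscript*

We give a short proof of Solodov's convergence theorem for the hybrid proximal decomposition method. The setting is a solvable two-block monotone inclusion in Euclidean space, with Lipschitz coupling and splitting terms and regularization parameters bounded away from zero. Enlargements, if used, must satisfy Solodov's compatibility assumption. We show that each iteration reduces the squared distance to every solution by at least a fixed multiple of the squared residual of one fixed resolvent. This single inequality yields convergence and, under an error bound, the linear rate. The proof uses only Minty's theorem and the contraction principle. It also removes one of the original assumptions and shows that, under the error bound, the iterates converge Q-linearly from the first step.

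*Keywords:* Monotone inclusion; Decomposition; Relative error; Enlargement; Proximal residual; Linear convergence

## 1 INTRODUCTION

Given a maximal monotone operator $T$ on a Euclidean space $Z$, consider the inclusion

$$0\in T(z),\tag{1}$$

with solution set $S=T^{-1}(0)$. When $z$ consists of two blocks, one would like to solve (1) by working on one block at a time. Chen and Teboulle [4] and Tseng [20] proposed methods of this kind. Solodov [15] related them to the hybrid inexact proximal point method (HIPPM) of Solodov and Svaiter [17], and obtained a more general scheme, the hybrid proximal decomposition method (HPDM).

Both hybrid methods use the $\varepsilon$-enlargement of Ref. [3]. For $\varepsilon\ge0$, one writes $v\in T^\varepsilon(z)$ if

$$\langle v-v',z-z'\rangle\ge-\varepsilon\quad\text{whenever } v'\in T(z').\tag{2}$$

At the iterate $z^k$, with parameters $\alpha_k>0$, $\sigma_k\in[0,1)$ and $\theta_k\in(0,2)$, HIPPM looks for $\hat z^k$, $\varepsilon_k\geq 0$ and $\hat v^k\in T^{\varepsilon_k}(\hat z^k)$ that pass the test

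$$\|\alpha_k\hat v^k+\hat z^k-z^k\|^2+2\alpha_k\varepsilon_k\le\sigma_k\big(\|\alpha_k\hat v^k\|^2+\|\hat z^k-z^k\|^2\big).\tag{3}$$

It then moves to

$$z^{k+1}=z^k-\tau_k\alpha_k\hat v^k,\qquad \tau_k=\theta_k\frac{\langle\hat v^k,z^k-\hat z^k\rangle-\varepsilon_k}{\alpha_k\|\hat v^k\|^2}.\tag{4}$$

HPDM constructs $\hat z^k$ and $\hat v^k$ block by block. The main result of Ref. [15], its Theorem 2.1, says that under the assumptions recalled in Section 2 the method is well defined and converges, at a linear rate if an error bound holds.

The original proof measures progress by $\|\hat v^k\|$. Since $(\hat z^k,\hat v^k)$ need not lie on the graph of $T$, it takes one argument to identify the accumulation points and another to bring in the error bound. We measure progress instead by the residual

$$R(z)=z-(I+\lambda T)^{-1}(z),\qquad \lambda=\inf_k\alpha_k>0,$$

a continuous function that does not depend on $k$ and vanishes exactly on $S$. Under the same assumptions, two substitutions in (2) give a constant $c>0$ such that

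$$\|z^{k+1}-\bar z\|^2\le\|z^k-\bar z\|^2-c\|R(z^k)\|^2\qquad\text{for all }\bar z\in S,\ k\ge0.\tag{5}$$

The trial points, enlargements and varying parameters do not appear in (5), and they are never needed again. Convergence and the rate each follow in a few lines.

Several ideas are borrowed. Combining an inequality of the form (5) with an error bound is the approach of Tseng [19], who used the projection residual of a variational inequality. For the proximal point method, see Luque [8] and Leventhal [6]. The reformulation (9) of the test and the estimate (11) below are essentially those of Refs. [15,17]. Substituting an exact proximal point in (2) underlies the error bounds of Ref. [16], and exact and inexact proximal steps are also compared in Refs. [11,14,15]. What we add is the observation that a crude one-sided comparison with a single resolvent, made at the outset, suffices for the whole theorem. Section 3.2 compares the resulting proof with the original one and with later analyses [5,9,14,18]. A variable metric extension of HPDM is given in Ref. [7].

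Our notation is standard: $I$ is the identity, $J_{\mu Q}=(I+\mu Q)^{-1}$ is the resolvent of an operator $Q$, and $\operatorname{dist}(z,S)=\inf_{\bar z\in S}\|z-\bar z\|$. If $Q$ is maximal monotone, then $Q^0=Q$ by the definition of maximality. We use Minty's theorem [10] in the following form: *a monotone operator $Q$ is maximal if and only if $I+\mu Q$ is onto for some, equivalently every, $\mu>0$; in that case $J_{\mu Q}$ is everywhere defined, single-valued and nonexpansive.*

## 2 THE DECOMPOSITION SCHEME AND ITS CONVERGENCE

Let $Z=X\times Y$ be a product of Euclidean spaces, and let

$$T(x,y)=F(x,y)\times\big(G(x,y)+H(y)\big),\tag{6}$$

where $F\colon Z\rightrightarrows X$ and $H\colon Y\rightrightarrows Y$ are set-valued and $G\colon Z\to Y$ is single-valued. The standing assumptions in Ref. [15] are:

- (A1) continuity of $G$;
- (A2) maximal monotonicity of $H$;
- (A3) maximal monotonicity of $M(z):=F(z)\times\{G(z)\}$;
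- (A4) the domain of $H$ lies in the relative interior of the projection of the domain of $M$ onto $Y$.

There, the maximality of $T$ and of $F(\cdot,y)$ is quoted from Refs. [12,20]. Because the theorem assumes that $G$ is Lipschitz, we can instead adapt the classical contraction argument for Lipschitz perturbations (see Ref. [2]). This makes (A4) unnecessary.

**LEMMA 2.1** *Assume* (A2) *and* (A3). *Let $G$ and a monotone function $G_1\colon Y\to Y$ be Lipschitz with constant $L>0$. Then $H+G_1$, $T$, and $F(\cdot,y)$ for every $y\in Y$ are maximal monotone.*

*Proof* All three operators are monotone by the hypotheses, so it suffices to check Minty's condition for one $\mu\in(0,1/(2L))$. Fix $(x,y)\in Z$. The fixed point of the contraction $\eta\mapsto J_{\mu H}(y-\mu G_1(\eta))$ satisfies $y\in\eta+\mu(H+G_1)(\eta)$.

Next, if $\varphi\colon Z\to Y$ is $\mu L$-Lipschitz, then $\xi\mapsto J_{\mu M}\big(x,\mu G(\xi)+\varphi(\xi)\big)$ is a contraction. Its fixed point $\xi=(\xi_1,\xi_2)$ satisfies

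$$x\in\xi_1+\mu F(\xi),\qquad \xi_2=\varphi(\xi).$$

The choice $\varphi\equiv y$ gives $x\in\xi_1+\mu F(\xi_1,y)$. The choice $\varphi(\xi)=J_{\mu H}(y-\mu G(\xi))$ gives $(x,y)\in\xi+\mu T(\xi)$. ■

The following is Algorithm 2.1 of Ref. [15], written in the product space.

**ALGORITHM 2.1** (HPDM) *Fix $z^0\in Z$, $0<\underline\sigma\le\bar\sigma<1$ and $0<\underline\theta\le\bar\theta<2$. Given $z^k=(x^k,y^k)$, perform three steps.*

`Splitting Step`. *Select $\alpha_k>0$ and a continuous monotone $G_1^k\colon Y\to Y$. Find $\hat y^k$ and $\hat h^k\in H(\hat y^k)$ with*

$$\hat y^k+\alpha_k\big(\hat h^k+G_1^k(\hat y^k)\big)=y^k-\alpha_k\big(G(z^k)-G_1^k(y^k)\big).\tag{7}$$

`Proximal Step`. *Select $\sigma_k\in[\underline\sigma,\bar\sigma]$. Find $\hat x^k$, $\varepsilon_k\ge0$ and $\hat u^k\in F^{\varepsilon_k}(\hat x^k,\hat y^k)$ such that* (3) *holds for*

$$\hat z^k=(\hat x^k,\hat y^k),\qquad \hat v^k=\big(\hat u^k,\,G(\hat z^k)+\hat h^k\big).$$

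*If even the exact solution, defined by $\varepsilon_k=0$ and $\alpha_k\hat u^k+\hat x^k-x^k=0$, fails the test, reduce $\alpha_k$ and return to* (7).

`Update`. *If $\hat z^k=z^k$, stop. Otherwise select $\theta_k\in[\underline\theta,\bar\theta]$ and define $z^{k+1}$ by* (4).

Here $F^\varepsilon(\cdot,y)$ is the enlargement of $F(\cdot,y)$. The reduction of $\alpha_k$ may follow any rule whose trial values tend to zero, such as halving. To allow $\varepsilon_k>0$, Ref. [15] imposes the compatibility assumption

- (A5) $F^\varepsilon(x,y)\times\big(G(x,y)+H(y)\big)\subset T^\varepsilon(x,y)$ for all $(x,y)\in Z$ and $\varepsilon\ge0$.

**THEOREM 2.1** *Assume that $S\ne\emptyset$, that* (A1)–(A3) *hold, and that either* (A5) *holds or $\varepsilon_k=0$ for all $k$. Let $G$ and all $G_1^k$ be Lipschitz with constant $L>0$, and put $\bar\alpha=\sqrt{\underline\sigma}/(2L)$.*

(i) *Algorithm* 2.1 *is well defined, and the exact solution passes the test* (3) *whenever $\alpha_k\le\bar\alpha$. If the algorithm stops, then $z^k\in S$.*

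(ii) *If it does not stop and the accepted parameters satisfy $\liminf_k\alpha_k>0$, then $\{z^k\}$ converges to some $z^*\in S$.*

(iii) *If, in the situation of* (ii), *there are $c_1,c_2>0$ such that*

$$\operatorname{dist}(z,S)\le c_1\|v\|\quad\text{whenever } v\in T(z)\text{ and }\|v\|\le c_2,\tag{8}$$

*then there is $q\in(0,1)$ such that, for every $k\ge0$,*

$$\|z^{k+1}-z^*\|\le q\|z^k-z^*\|,\qquad \operatorname{dist}(z^{k+1},S)\le q\operatorname{dist}(z^k,S).$$

*Proof* While discussing a single iteration, we omit the index $k$ and write

$$a=\alpha\hat v,\qquad d=z-\hat z,\qquad \Delta=\langle a,d\rangle-\alpha\varepsilon.$$

(i) By Lemma 2.1 and Minty's theorem, (7) and the exact proximal subproblem are solvable for every $\alpha>0$. For the exact solution, (7) gives

$$a-d=\alpha\big(0,\;G(\hat z)-G(z)+G_1(y)-G_1(\hat y)\big).$$

Thus $\|a-d\|\le2L\alpha\|d\|$, which implies (3) when $\alpha\le\bar\alpha$. In particular, each iteration needs only finitely many reductions.

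Now consider any accepted step, exact or not. We have $\hat v\in T^\varepsilon(\hat z)$, either by (A5) or, when $\varepsilon=0$, because $F^0(\cdot,\hat y)=F(\cdot,\hat y)$ and $T^0=T$. Expanding the square in (3) gives

$$2\Delta\ge(1-\bar\sigma)\big(\|a\|^2+\|d\|^2\big).\tag{9}$$

If $a=0$ or $d=0$, then $\Delta=-\alpha\varepsilon$, and (9) forces $a=d=0$ and $\varepsilon=0$. So either the method stops with $0\in T^0(z)=T(z)$, or $a\ne0$ and (4) is defined.

(ii) Let $\lambda=\inf_k\alpha_k>0$ and $R=I-J_{\lambda T}$. Then $R$ is continuous, its zero set is $S$, and $R(z)/\lambda\in T(z-R(z))$ for every $z$. We prove (5) by applying (2) twice to $\hat v\in T^\varepsilon(\hat z)$.

First take $(z',v')=(z-p,\,p/\lambda)$, where $p=R(z)$. With $t=\lambda/\alpha\in(0,1]$, multiplication of (2) by $\lambda$ gives

$$0\le\langle ta-p,\,p-d\rangle+t\alpha\varepsilon=\langle ta+d,\,p\rangle-\|p\|^2-t\Delta.$$

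Since $\Delta\ge0$, it follows that $\|p\|\le\|a\|+\|d\|$. Hence, by (9),

$$\Delta\ge\frac{1-\bar\sigma}{4}\|R(z)\|^2.\tag{10}$$

Next take $(z',v')=(\bar z,0)$ with $\bar z\in S$. This gives $\langle a,z-\bar z\rangle\ge\Delta$. The new iterate is $z-\tau a$, where $\tau\|a\|^2=\theta\Delta$, so

$$\|z-\tau a-\bar z\|^2\le\|z-\bar z\|^2-\tau(2-\theta)\Delta.\tag{11}$$

By (9), $\tau\ge\underline\theta(1-\bar\sigma)/2$. Therefore (10) and (11) yield (5) with

$$c=\underline\theta(2-\bar\theta)(1-\bar\sigma)^2/8\in(0,1).$$

By (5), $\{z^k\}$ is bounded and $R(z^k)\to0$. Let $z^*$ be an accumulation point. Continuity gives $R(z^*)=0$, so $z^*\in S$. Then $\|z^k-z^*\|$ is nonincreasing by (5), and hence tends to zero.

(iii) Put $D_k=\operatorname{dist}(z^k,S)$. If $\|R(z^k)\|\le\lambda c_2$, then (8) at the point $z^k-R(z^k)$ gives $D_k\le(1+c_1/\lambda)\|R(z^k)\|$. Otherwise, $D_k\le D_0\le D_0\|R(z^k)\|/(\lambda c_2)$. In both cases,

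$$D_k\le\kappa\|R(z^k)\|,\qquad \kappa:=\max\{1+c_1/\lambda,\;D_0/(\lambda c_2)\}.$$

For every $\bar z\in S$, (5) implies $\|z^*-\bar z\|\le\|z^k-\bar z\|$, and so $\|z^k-z^*\|\le2\|z^k-\bar z\|$. Consequently,

$$D_k\le\|z^k-z^*\|\le2D_k\le2\kappa\|R(z^k)\|.\tag{12}$$

Use (12) in (5), once with $\bar z=z^*$ and once after taking the infimum over $\bar z\in S$. Both assertions follow, with $q=\sqrt{1-c/(4\kappa^2)}$. ■

*Remark 2.1* The statement contains Theorem 2.1 of Ref. [15] in full. Condition (8) restates the error bound (19) of that paper, and $S$ need not be a singleton. The original hypothesis on the parameters is $0<\liminf_k\alpha_k\le\limsup_k\alpha_k<\bar\alpha$. By (i), its upper bound ensures that no reduction is needed for large $k$. Parts (ii) and (iii) do not use that bound.

*Remark 2.2* Under (8), Ref. [15] obtains the contraction of $D_k$ for large $k$, and from it a geometric bound on $\|z^k-z^*\|$. Part (iii) shows that both quantities contract at every step. For the classical proximal point method and a variable metric version, Q-linear convergence of the iterates under metric subregularity, with a sharp asymptotic rate, was proved by Rockafellar [13].

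*Remark 2.3* Inequality (5) remains valid if each new iterate is projected onto a closed convex set containing $S$. The proof therefore also covers the variant in Ref. [15, Remark 2.3].

## 3 TWO SPECIAL CASES

We first recover the method that motivated HPDM. We then turn to the case of a single block, where proofs are easiest to compare.

### 3.1 Unit Stepsizes and the Chen–Teboulle Method

Under the hypotheses of Theorem 2.1, suppose that the subproblems are solved exactly and that $\rho:=2L\sup_k\alpha_k<1$. Take $\underline\sigma=\bar\sigma=\rho^2$. We check that $\tau_k\equiv1$ is admissible.

The proof of (i) gives $\|a-d\|\le\rho\|d\|$. Hence $(1-\rho)\|d\|\le\|a\|\le(1+\rho)\|d\|$, and

$$\frac{2\|a\|^2}{1+\rho}\le\|a\|^2+(1-\rho^2)\|d\|^2\le2\langle a,d\rangle\le\frac{2\|a\|^2}{1-\rho}.$$

Unless the method stops, the value $\theta=\|a\|^2/\langle a,d\rangle$, which produces $\tau=1$, thus lies in the fixed interval $[1-\rho,1+\rho]\subset(0,2)$.

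Now consider minimizing $f(x)=f_1(x_1)+f_2(x_2)$ subject to $Bx:=Ax_1-x_2=0$, where $f_1,f_2$ are closed proper convex functions and $A$ is linear. Set

$$F(x,y)=\partial f(x)+B^\top y,\qquad G(x,y)=-Bx,\qquad H=0,\qquad G_1^k=0.$$

The operator $M$ is the sum of a maximal monotone subdifferential [1] and a skew linear map. It is therefore maximal monotone, by the argument used for $H+G_1$ in Lemma 2.1. With exact steps and $\tau_k=1$, HPDM becomes

$$\hat y^k=y^k+\alpha_kBx^k,\qquad x^{k+1}=J_{\alpha_k\partial f}(x^k-\alpha_kB^\top\hat y^k),\qquad y^{k+1}=y^k+\alpha_kBx^{k+1}.$$

As observed in Ref. [15], this is the method of Ref. [4]. If $S\ne\emptyset$ and $0<\inf_k\alpha_k\le\sup_k\alpha_k<1/(2\|B\|)$, Theorem 2.1 gives its convergence, with a Q-linear rate under (8).

### 3.2 A Single Block and Relations with Earlier Proofs

When $Y=\{0\}$, assumption (A5) is automatic and HPDM reduces to HIPPM. The proof in Ref. [15] is largely an analysis of this case.

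To obtain convergence, that proof establishes a decrease proportional to $\|\hat v^k\|^2$. It derives in turn $\hat v^k\to0$, $z^k-\hat z^k\to0$ and $\varepsilon_k\to0$, using an upper bound on $\alpha_k$, and then passes to the limit in (2). All of these limit arguments are replaced here by the continuity of $R$.

To obtain the rate, it introduces the points $\xi^k=J_{\alpha_kT}(z^k)$ and invokes Ref. [16, Corollary 2.1] to estimate $\|\hat z^k-\xi^k\|$. It then bounds $D_k$ by $\|\xi^k-z^k\|$, this by $\|\hat z^k-z^k\|$, and this by $\|\hat v^k\|$, each up to a constant. Only the first of these bounds remains in part (iii), since (5) is already expressed in terms of the residual. The cost of both savings is the two-line derivation of (10).

Svaiter [18, Theorem 4.3] gives a concise convergence argument for unit stepsizes and a stricter test. It uses the same three limits and the closedness of the enlargement, and does not give a rate. Shen et al. [14] allow enlargements, over-relaxation and variable metrics under a different test. They prove convergence first, and then an eventual linear rate for the distance to $S$ by a separate argument.

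The frameworks of Giselsson [5] and of Marcavillaca and Roldán [9] treat nonlinear resolvents, and are more general in that respect. Their trial pairs lie on the graph of the set-valued operator, so the error bound can be applied at the trial point itself. This is not available in Algorithm 2.1 when $\varepsilon_k>0$. In the proof above, $\varepsilon_k$ is absorbed into $\Delta$, and the case $\varepsilon_k>0$ requires no additional estimate.
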